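\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\e}{\epsilon}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bp}{{\bf p}}
\newcommand{\E}{{\rm E}}
\newcommand{\cN}{{\cal N}}

\title{A Short Solution of Maximum a Posteriori Estimation\\
for the Binary Symmetric Hidden Markov Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allahverdyan and Galstyan found that maximum a posteriori (MAP) estimation of a
binary symmetric hidden Markov process passes through infinitely many first-order
phase transitions, and that it has exponentially many solutions beyond the first
one. We give a short proof of this picture. The optimal score is the total
overflow of a walk confined to an interval, and two linear equations give the
mean overflow in closed form for all regimes at once. The times of overflow also
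cut the solutions into independent pieces, which yields their number. The
resulting entropy has the behavior originally described, but it corrects the
published formula.
\end{abstract}

\section{Introduction}

The Viterbi algorithm returns one most probable state sequence of a hidden Markov
model (HMM). It does not say how many other sequences are equally good, or how
the optimal sequences change with the noise. Allahverdyan and Galstyan \cite{AG}
studied these questions for the binary symmetric HMM, where the MAP solutions are
the ground states of an Ising chain in correlated random fields.

Their findings are as follows. The noise axis splits into regimes $m=1,2,\ldots$,
separated by first-order transitions. In the first regime the only solution is
the observed sequence. In all later regimes there are exponentially many
solutions. As the noise becomes maximal, the entropy of the solutions and their
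overlap with the observations tend to zero. The derivation takes the
zero-temperature limit of a recursion, lists its recurrent states in each regime,
and then requires the stationary vector of an $8m\times 8m$ matrix. The answer is
written out for $m=1,2$.

We obtain the phase diagram in three steps, with no list of states and no matrix
that grows with $m$. A summation by parts expresses the optimal score as the
overflow of a confined walk. Rounding the walk reduces the problem to intervals
of integer length. For these, stationarity gives two linear equations, which we
evaluate at two points. The result is one elementary formula for all $m$, and its
convexity shows that every transition does occur. The only outside tools are the
ergodic theorem and basic probability.

One statement of \cite{AG} has to be changed: its formula for the value of the
entropy is incorrect. We prove the correct formula and give a counterexample to
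the original one. The qualitative conclusions listed above remain true.

Section~\ref{general} defines the entropy, and Section~\ref{model} describes the
model and states the result. Section~\ref{recursion} computes the overflow.
Section~\ref{inference} deduces the properties of MAP estimation.
Section~\ref{discussion} explains the correction and the relation to earlier work.

\section{MAP estimation: counting the solutions}
\label{general}

Given observations $\by=(y_1,\ldots,y_N)$, a MAP solution is a sequence $\bx$
that minimizes the energy $H(\by,\bx)=-\ln[\bp(\by|\bx)\bp(\bx)]$. Write
$H_{\min}$ for the minimum and $\Delta(\bx)=H(\by,\bx)-H_{\min}$, and put
\[
\cN_\delta=\#\{\bx:\Delta(\bx)\le\delta N\},\qquad
Z_\beta={\sum}_{\bx}e^{-\beta\Delta(\bx)} .
\]
The entropy $\theta$ can be defined in three ways. It may be the exponential
growth rate in $N$ of $\cN_0$, the number of exact solutions. It may be the
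growth rate of $\cN_\delta$, with $\delta\to0$ taken after $N\to\infty$. Or it
may be that of $Z_\beta$, with $\beta\to\infty$ taken after $N\to\infty$; this is
minus the temperature derivative of the free energy per site at zero temperature.
Reference \cite{AG} uses the last two. Since $\cN_0\le Z_\beta$ and
$\cN_0\le\cN_\delta\le e^{\beta\delta N}Z_\beta$, all three equal $\theta$ once
we know that
\begin{equation}
\label{three}
\lim_{N\to\infty}\frac{\ln\cN_0}{N}=\theta,\qquad
\lim_{\beta\to\infty}\limsup_{N\to\infty}\frac{\ln Z_\beta}{N}\le\theta .
\end{equation}

\section{The binary symmetric HMM}
\label{model}

\subsection{Definition}

The hidden states $z_k=\pm1$ form a stationary Markov chain that changes sign
with probability $q$ at each step. The observation $y_k$ equals $-z_k$ with
probability $\e$ and $z_k$ otherwise, independently for each $k$. As in
\cite{AG}, we take $0<q,\e<\frac12$. The process $(z_k,y_k)_{k\in\mathbb Z}$ is
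ergodic and invariant under a global change of sign. Put $u=1-2q$ and $a=1-2\e$.
Conditionally on everything up to time $k-1$,
\begin{equation}
\label{moments}
z_k,\quad y_k,\quad z_ky_k\qquad\text{have means}\qquad
uz_{k-1},\quad auz_{k-1},\quad a .
\end{equation}

\subsection{Ising form of the energy}

Let $J=\frac12\ln\frac{1-q}{q}$ and $h=\frac12\ln\frac{1-\e}{\e}$. Dropping an
additive constant, we have \cite{ZKD,AG}
\[
H(\by,\bx)=-J\sum_{k=1}^{N-1}x_kx_{k+1}-h\sum_{k=1}^Ny_kx_k .
\]
The accuracy of an estimate is described in \cite{AG} by its correlation
$c(\bx)=\frac1N\sum x_kx_{k+1}$ and its overlap $v(\bx)=\frac1N\sum y_kx_k$. Say
that $\bx$ has a \emph{wall} at $k$ if $x_k\ne x_{k+1}$, and let $W(\bx)$ be the
number of walls. Then $H=-J(N-1)-hG_\lambda$, where
\[
G_\lambda(\bx)=\sum_{k=1}^Ny_kx_k-\lambda W(\bx),\qquad \lambda=\frac{2J}{h}.
\]
So MAP maximizes the score $G_\lambda$. At fixed $q$, the parameter $\lambda$
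increases from $0$ to $\infty$ with the noise. \emph{Regime $m$} is the range
$m-1<\lambda<m$. In the proofs we let $\lambda\ge0$ vary while the law of $\by$
stays fixed.

\subsection{Characteristics of MAP}

Define $b>0$ and $\sigma>0$ by
\[
b=\frac{a^2u}{q},\qquad \cosh^2\sigma=\frac{1-q}{u(1-a^2)} ;
\]
the last fraction exceeds $1$ because $u<1-q$. For integers $n,m\ge1$ put
\begin{gather}
\label{ell}
\tau_n=\frac{\tanh n\sigma}{\tanh\sigma},\qquad
\ell_n=\frac{1+b}{n+b\,\tau_n},\\
\label{cv}
c_m=1-2(\ell_m-\ell_{m+1}),\qquad v_m=m\,\ell_m-(m-1)\,\ell_{m+1}.
\end{gather}

\begin{theorem}
The following hold with probability one as $N\to\infty$.
\begin{enumerate}
\item[(a)] If $m-1\le\lambda\le m$, then $H_{\min}/N\to-Jc_m-hv_m$. Inside regime
$m$, all sequences with $\Delta(\bx)=o(N)$, in particular all MAP solutions,
satisfy $c(\bx)\to c_m$ and $v(\bx)\to v_m$.
\item[(b)] For every $m\ge1$ we have $c_{m+1}>c_m$ and $v_{m+1}<v_m$. Thus there
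is a first-order transition at each point $h=2J/m$.
\item[(c)] If $h>2J$, the only solution is $\bx=\by$. Its error rate is $\e$, and
$v_1=1$, $c_1=(1-2q)(1-2\e)^2$.
\item[(d)] The three entropies have a common value $\theta$, given by
\eqref{theta} and, in the regimes $m\ge2$, by the series \eqref{series}. It is
positive exactly when $h\le2J$. At each transition point it is strictly larger
than both of its one-sided limits.
\item[(e)] If, after $N\to\infty$, we let $\e\to\frac12$ at fixed $q$, then
$c\to1$, $v\to0$ and $\theta\to0$.
\end{enumerate}
\end{theorem}

All the quantities per site are bounded, so their averages over $\by$ have the
same limits.

\section{The overflow recursion}
\label{recursion}

Run a walk with steps $y_k$, confined to $[-\lambda/2,\lambda/2]$. That is, set
$r_0=0$, let $r_k$ be the point of this interval nearest to $r_{k-1}+y_k$, and
record what was cut off:
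\[
o_k=r_{k-1}+y_k-r_k .
\]
We call $k$ an \emph{overflow} if $o_k\ne0$. In that case
$r_k=\frac\lambda2\,{\rm sign}\,o_k$. Substituting $y_k=o_k+r_k-r_{k-1}$ into the
score and summing by parts gives
\begin{gather}
G_\lambda(\bx)=\sum_{k=1}^N|o_k|+|r_N|-D(\bx),\nonumber\\
\label{D}
D(\bx)=\sum_{k=1}^N(|o_k|-o_kx_k)+\sum_{{\rm walls}\ k}(\lambda-2r_kx_k)
+(|r_N|-r_Nx_N).
\end{gather}
Every term of $D$ is nonnegative. Hence $D(\bx)=0$ exactly when $r_Nx_N\ge0$ and
the following two rules hold:
\begin{enumerate}
\item[(i)] at every overflow, $x_k={\rm sign}\,o_k$;
\item[(ii)] a wall at $k$ occurs only if $r_k=x_k\lambda/2$.
\end{enumerate}
Such a sequence exists. Use (i) at the overflows; at the other sites, going from
right to left, choose $x_N$ with $r_Nx_N\ge0$ and put $x_k=x_{k+1}$. Therefore the
MAP solutions are the zeros of $D$, we have $\Delta=hD$, and
$\max G_\lambda=\sum|o_k|+|r_N|$.

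A run of $\lfloor\lambda\rfloor+1$ equal observations ends with an overflow of
their sign, wherever the walk was before. Each observation takes either value
with conditional probability at least $\e$, so the waiting time for such a run
has a geometric tail. It follows that the recursion has a unique stationary
solution, that this solution is a function of the past observations, and that the
walk started at $0$ joins it at the end of the first run. Expectations below
refer to the stationary solution. By the ergodic theorem,
\begin{equation}
\label{L}
\frac1N\max_{\bx}G_\lambda(\bx)\to L(\lambda)\equiv\E|o_0| .
\end{equation}

\subsection{Reduction to integer $\lambda$}

For $0\le t<1$, the map $\phi_t(r)=\lfloor r+\lambda/2+t\rfloor$ is nondecreasing
and commutes with steps of $\pm1$. So $\phi_t(r_k)$ is the stationary walk
confined to $[0,\lfloor\lambda+t\rfloor]$, and the amount cut off from it is
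$\phi_t(r_{k-1}+y_k)-\phi_t(r_k)$. Since
$\int_0^1|\phi_t(r)-\phi_t(r')|\,dt=|r-r'|$, we get
\begin{equation}
\label{linear}
L(\lambda)=\int_0^1L(\lfloor\lambda+t\rfloor)\,dt
=(m-\lambda)L(m-1)+(\lambda-m+1)L(m),\qquad m-1\le\lambda\le m .
\end{equation}

\subsection{Stationary overflow for integer $\lambda$}

Let $\lambda=n-1$ with $n\ge1$ an integer. The stationary walk lives on
$\lambda/2+\mathbb Z$, so $o_k\in\{0,\pm1\}$. Checking these three values gives,
for every real $s$,
\[
e^{2sr_{k-1}}(\cosh2s+y_k\sinh2s)-e^{2sr_k}
=2\sinh s\,\bigl(o_k\cosh ns+|o_k|\sinh ns\bigr).
\]
Take the expectation of this identity, and then of this identity multiplied by
$z_k$. Use \eqref{moments} on the left, and the sign symmetry
$\E o_k=\E[z_k|o_k|]=0$ on the right. With
\[
L=\E|o_0|,\qquad L'=\E[z_0o_0],\qquad F(s)=\E e^{2sr_0},\qquad
K(s)=\frac{\E[z_0e^{2sr_0}]}{\sinh s},
\]
the two results, divided by $2\sinh^2s$ and $2\sinh s$ respectively, are
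\begin{align}
\label{first}
F(s)+au\cosh s\;K(s)&=L\,\frac{\sinh ns}{\sinh s},\\
\label{second}
a\cosh s\;F(s)+(u\cosh^2s-1+q)\,K(s)&=L'\cosh ns .
\end{align}
Since $\E z_0=0$, the function $K$ and both equations extend continuously to $s=0$.

At $s=\sigma$, the left side of \eqref{second} is $a\cosh\sigma$ times the left
side of \eqref{first}; this is how $\sigma$ was chosen. Hence $L'=a\tau_nL$. At
$s=0$ the equations read $1+auK(0)=nL$ and $a-qK(0)=L'$. Eliminating $K(0)$ gives
$nL=1+b-b\tau_nL$. Thus
\begin{equation}
\label{solved}
L(n-1)=\ell_n,\qquad \E[z_0o_0]=a\tau_n\ell_n .
\end{equation}

\section{MAP inference}
\label{inference}

By \eqref{linear} and \eqref{solved}, for $m-1\le\lambda\le m$ we have
$L(\lambda)=v_m-\lambda(1-c_m)/2$. With \eqref{L}, this is the energy in part (a).

Now let $m-1<\lambda<m$ and $\Delta(\bx)=o(N)$. The score $G_\lambda(\bx)$ is the
average of $G_{m-1}(\bx)$ and $G_m(\bx)$ with the same positive weights as in
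\eqref{linear}. By \eqref{L}, these two scores are at most $NL(m-1)+o(N)$ and
$NL(m)+o(N)$, while their average is $NL(\lambda)+o(N)$. So both bounds are attained:
\begin{equation}
\label{ends}
G_{m-1}(\bx)=N\ell_m+o(N),\qquad G_m(\bx)=N\ell_{m+1}+o(N).
\end{equation}
Solving for $W(\bx)$ and $\sum y_kx_k$ proves (a). If only
$\Delta(\bx)\le\delta N$, the same argument adds an error $O(\delta N)$. Such
sequences carry all but $2^Ne^{-\beta\delta N}$ of the Gibbs measure, so $c_m$
and $v_m$ are also the zero-temperature Gibbs averages used in \cite{AG}.

The denominator of $\ell_n$ in \eqref{ell} is positive, strictly increasing and
concave in $n$. Hence $\ell_n$ is strictly convex, and by \eqref{cv}
\[
\tfrac12(c_{m+1}-c_m)=\tfrac1m(v_m-v_{m+1})=\ell_m-2\ell_{m+1}+\ell_{m+2}>0 .
\]
This proves (b).

To count solutions, call $[i,j]$ a \emph{block} if $i<j$ are consecutive
overflows of the stationary walk. Let $D_i(x_i,\ldots,x_j)$ be the part of the
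two sums in \eqref{D} that involves only these spins. Let $d_i\ge1$ be its number
of zeros, and let $\zeta_i=\sum e^{-\beta hD_i/2}$, summed over
$x_i,\ldots,x_j$. Put $d_i=\zeta_i=1$ if $i$ is not an overflow.

Rule (i) fixes the ends of each block, so a solution is chosen independently in
different blocks. Also, each term of $D$ belongs to at most two blocks. Hence
\[
\ln\cN_0=\sum_i\ln d_i+O(\ln N),\qquad \ln Z_\beta\le\sum_i\ln\zeta_i+O(\ln N).
\]
Here the sums run over the blocks in $[1,N]$ that follow the first run. They miss
$O(\ln N)$ sites almost surely, by the geometric tail and the Borel--Cantelli
lemma. The same tail makes $\ln\zeta_0$ integrable, since
$1\le\zeta_i\le2^{j-i+1}$. As $\beta\to\infty$, $\zeta_0$ decreases to $d_0$. The
ergodic theorem and dominated convergence now give \eqref{three}, with
\begin{equation}
\label{theta}
\theta=\E\ln d_0 .
\end{equation}

\subsection{The regime $m=1$}

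For $\lambda<1$, every step is an overflow with the sign of $y_k$. Rule (i)
forces $\bx=\by$, so $\theta=0$, $v_1=1$, and $c_1=\E[y_0y_1]=ua^2$. This proves (c).

\subsection{The regimes $m\ge2$}
\label{regimes}

Let $m-1<\lambda<m$, and take a block $[i,j]$ that starts at the upper edge. For
$i\le k<j$ the walk stays in $\lambda/2+\mathbb Z$, which does not contain the
lower edge. By (ii), the only possible wall in the block goes from $+$ to $-$, at
a visit to the upper edge. If $o_j>0$, there is no wall and $d_i=1$. If $o_j<0$,
there is exactly one wall, and
\[
d_i=\#\{k: i\le k<j,\ r_k=\lambda/2\}.
\]
For example, an upper overflow followed by the observations $-,+$ and then $m$
minus signs gives $d_i=2$. This has positive probability, so $\theta>0$.

To evaluate \eqref{theta}, let $P$ and $M$ be the $2\times2$ matrices with
entries $\Pr(z_1=z',\,y_1=\pm1\mid z_0=z)$, with sign $+$ for $P$ and $-$ for
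$M$. Consider the unconfined walk, started in hidden state $z$. Let $(Q_n)_{zz'}$
be the probability that it steps down, returns to its starting level before
reaching depth $n$, and is then in state $z'$. Let $(\eta_n)_z$ be the
probability that it steps down and reaches depth $n$ before returning. Splitting
the path at its visits to depth one gives
\[
Q_1=0,\quad \eta_1=M\tbinom11,\qquad
Q_{n+1}=M(I-Q_n)^{-1}P,\quad \eta_{n+1}=M(I-Q_n)^{-1}\eta_n .
\]
The row sums of $Q_n$ are at most $1-\e$, so the inverses exist.

The number $r_{k-1}+y_k+\lambda/2$ lies in $\mathbb Z\cup(\lambda+\mathbb Z)$,
whose first point above $\lambda$ is $m$. So $o_k>0$ exactly when the walk
$\phi_0(r_k)$, confined to $[0,m-1]$, has an upper overflow. By \eqref{solved}
and the sign symmetry, the row vector $\nu_z=\Pr(o_0>0,\,z_0=z)$ therefore has
entries $\nu_\pm=\ell_m(1\pm a\tau_m)/4$.

A block from the upper to the lower edge with $d_i=k$ consists of $k-1$ returns
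followed by a descent to depth $m$. Blocks in the opposite direction contribute
equally. Hence
\begin{equation}
\label{series}
\theta=2\sum_{k\ge2}\nu\,Q_m^{\,k-1}\eta_m\,\ln k .
\end{equation}
The series converges geometrically. Its sum is continuous in $(q,\e)$ and depends
on $\lambda$ only through $m$.

\subsection{Transition points and strong noise}

Let $\lambda=m$, and take any $\lambda'$ in regime $m$ or $m+1$, keeping the law
of $\by$ fixed. Consider an occurrence in $\by$ of the word
$w=(+)^{m+1}(-)^m(+)^{m+1}$. Its first run ends with an upper overflow. By the
description of blocks above, every solution for $\lambda'$ is constant on the $m$
middle sites and equals $+$ on their two neighbors. The constant is $-$ if
$\lambda'<m$, and $+$ if $\lambda'>m$.

Reversing the middle spins leaves $G_m$ unchanged, since it trades $2m$ units of
$\sum y_kx_k$ against two walls. This can be done independently at all
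occurrences of $w$, and the original solution can be recovered from the result.
By \eqref{ends}, all the sequences so obtained are within $o(N)$ of the maximum
of $G_m$. Since near-optimal and exact solutions have the same entropy,
\[
\theta(m)\ge\theta(\lambda')+\Pr(w)\ln2 .
\]
By the continuity of \eqref{series}, the two values of $\theta(\lambda')$ are the
one-sided limits of $\theta$ as $\e$ approaches the transition point. This
completes (d).

Finally, one of the two constant sequences has a nonnegative score. So every
solution has $v\ge0$ and $W\le N/\lambda$, which gives $c\ge1-2/\lambda-o(1)$.
Counting sequences with so few walls gives, for $\lambda\ge2$,
\[
\theta\le\tfrac1\lambda\ln\lambda-(1-\tfrac1\lambda)\ln(1-\tfrac1\lambda).
\]
Moreover $Nv=2G_{\lambda/2}-G_\lambda\le2G_{\lambda/2}$, so in the limit
$v\le2L(\lambda/2)\le4(1+b)/\lambda$. As $\e\to\frac12$ we have
$\lambda\to\infty$ and $b\le1/q$. This proves (e) and completes the proof of the
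theorem. \qed

\section{Discussion}
\label{discussion}

With $g=\e(1-\e)$, the first values of \eqref{ell} are
\[
\ell_1=1,\qquad \ell_2=\frac{1+u-4gu}{2},\qquad \ell_3=\frac{1+u-6gu}{3-u-2gu}.
\]
Inserted in \eqref{cv}, they reproduce the values of $c$ and $v$ given by
Eqs.~(39) and (43)--(45) of \cite{AG}. They also show the weak dependence on the
noise observed there. For $q=0.24$, the values of $c_2$ at the two ends of the
second regime are $0.706$ and $0.690$, while the correlation of $\by$ falls from
$0.348$ to $0.141$. The error rates reported in \cite{AG} for $m\ge2$ are
simulation results, and we do not treat them.

The entropy formula of \cite{AG}, Eq.~(40) there, assigns $\ln2$ to every return
of the walk to an edge without overflow. Section~\ref{regimes} shows why this is
too much. Returns in a block that ends at its starting edge produce no new
solutions. In any other block, $k-1$ returns produce $k$ solutions rather than
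$2^{k-1}$. For a counterexample, let $q,\e\to\frac12$ with $\lambda=\frac32$.
Then Eqs.~(40) and (45) of \cite{AG} tend to $\frac1{12}\ln2\approx0.058$,
whereas \eqref{series} tends to
\[
\frac12\sum_{k\ge2}4^{-k}\ln k\le\frac{\ln2}{2}\sum_{k\ge2}(k-1)4^{-k}
=\frac{\ln2}{18}.
\]
The left side is about $0.034$. By continuity, the two formulas disagree on an
open set of admissible parameters. The discrepancy arises because \cite{AG} sets
the temperature to zero in the recursion before differentiating with respect to
it. The entropy values at the transition points, Eq.~(41) there, come from the
same step and should be replaced by \eqref{theta}.

Several of our ingredients are known. The confined walk is the Viterbi recursion:
the effective field of \cite{AG} is $h(r_{k-1}+y_k)$. For independent fields, the
ground-state energy was computed from such a recursion by Derrida, Vannimenus and
Pomeau \cite{DVP}. Hamasaki and Nishimori \cite{HN} write it as a mean overflow
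and then find the stationary vector of a matrix that grows with $m$. Halder and
Adhikary \cite{HA} extend the method of \cite{AG} to several channels. Identity
\eqref{D} is a discrete form of the link between truncated variation and
two-sided reflection \cite{GL}, and the rounding in \eqref{linear} is the
familiar threshold argument from total-variation minimization. Computing a loss
rate from an exponential stationarity identity is a standard method in queueing
theory; see \cite{AP} for Markov-modulated processes. The description of
degenerate ground states by movable walls appears in \cite{Wi,Ig,CGH}. For $m=2$,
the count of $k$ solutions per block is stated by Allahverdyan and Galstyan
themselves in \cite{AG2}, following Williams \cite{Wi}.

What we add is the short route through these ideas, which avoids the stationary
distribution of the walk. It gives the formulas \eqref{ell} and \eqref{series},
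which we have not found in the literature on this model. Only
\eqref{first}--\eqref{solved} and the evaluation of the series use the two-state
structure of the hidden chain. The same approach may therefore be useful for
other sources of binary observations.

\end{document}
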